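\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,hyperref}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sR}{\mathscr{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pot}{Pot}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Diagonal Gaussian Mixtures and the Flattening Limit]
{Learning Diagonal Gaussian Mixtures up to the Linear Flattening Limit}
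\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the recovery of a mixture of Gaussians in $\re^d$ with diagonal
covariances from moments of order at most $m$. Guo, Nie and Yang treat this
as an incomplete symmetric tensor decomposition. We give a linear algebra
algorithm that reaches, at order $m$ and dimension $d$, the rank that theirs
reaches at order $m+1$ and dimension $d+1$. For $m=2p+1$ this rank is
asymptotic to $d^p/p!$, which is $2^p$ times their bound. For $m=2p$ it is
asymptotic to $(d/2)^p/p!$, which exceeds their bound by a factor of order
$d$. Moments with repeated labels raise the number of components further. The
algorithm is stable, and it needs only polynomially many samples for smoothed
parameters. Finally, we prove that no linear flattening of the moments, of
any size, improves either leading constant.
\end{abstract}

\maketitle

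\section{Introduction}

A Gaussian mixture describes data drawn from several normally distributed
populations. In high dimension, the covariance matrices are often taken to be
diagonal to keep the number of parameters small. A random vector $y\in\re^d$
from such a model has the distribution
\[
\sum_{i=1}^r\omega_i\,\mathcal N(\mu_i,\Sigma_i),\qquad
\Sigma_i=\diag(\sigma_{i1}^2,\ldots,\sigma_{id}^2),
\]
where the weights $\omega_i>0$ sum to one. We ask how large $r$ can be if the
parameters are to be computed efficiently from the moments
$M_t=\mathbb E[y^{\otimes t}]$ with $t\le m$. Throughout, $m\ge3$ and
$p=\lfloor m/2\rfloor$. Asymptotic statements refer to fixed $m$ and
$d\to\infty$.

Let $\Omega_m$ be the set of $m$-tuples of distinct labels. The coordinates
of each component are independent, so $M_m$ agrees on $\Omega_m$ with
\begin{equation}\label{eq:F}
\cF_m=q_1^{\otimes m}+\cdots+q_r^{\otimes m},\qquad q_i=\omega_i^{1/m}\mu_i.
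\end{equation}
Finding the $q_i$ from $(\cF_m)_{\Omega_m}$ is the incomplete symmetric
tensor decomposition problem. To compare rank bounds for it and for the
mixture model, we define
\begin{align}
R_T(d,m)&=\max\ \min\left\{\binom ka,\binom lb\right\},\label{eq:RT}\\
R_G(d,m)&=\max\ \min\left\{\binom{k+a}a,\binom{l+b}b\right\}.\label{eq:RG}
\end{align}
Both maxima are over positive integers with $a+b=m$ and $k+l=d-1$. Guo, Nie
and Yang \cite[Theorem~3.7]{GNY24} show that the largest rank their algorithm
can compute is
\begin{equation}\label{eq:rmax}
r_{\max}=R_T(d-1,m-1).
\end{equation}
One order of the tensor is spent there on forming multiplication matrices. In
this paper we avoid that loss, and we show that the resulting bound is
asymptotically the best one available to linear flattenings.

\subsection*{Related Work}
Generating polynomials \cite{Nie17} were applied to diagonal Gaussian
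mixtures in \cite{GNY22} for $m=3$ and in \cite{GNY24} for higher orders.
Apart from these, the closest result is due to Zhang and Kileel
\cite[Theorem~2.6]{ZK}. They fill in the missing entries of $\cF_m$ from
vanishing minors and prove generic uniqueness for
\begin{equation}\label{eq:ZK}
r\le\binom{\lfloor(d-1)/2\rfloor}{p}.
\end{equation}
Their algorithm is alternating least squares, with a local convergence
guarantee. The dimension results of Alexandr et al.\ \cite{AKS} cover larger
ranks but give no efficient algorithm.

Another approach splits the coordinates into disjoint blocks, as in Allman et
al.\ \cite{AMR}. With $m$ blocks one obtains a complete nonsymmetric tensor.
Bhaskara et al.\ \cite{BCMV} use it to learn smoothed diagonal mixtures with
on the order of $d^{\lfloor(m-1)/2\rfloor}$ components. Complete tensors of
rank proportional to $d^p$ can be decomposed by the FOOBI method of De
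Lathauwer et al.\ \cite{DCC} and its extensions \cite{BCPV,JLV}. However, for
large $d$ the ordinary flattenings of the block tensor have rank at most
$(d/p)^p$ for odd $m$ and $(d/2p)^p$ for even $m$. For $m=3$, the method of
Johnston et al.\ \cite{JLV} on three unequal blocks already reaches
$d-O(\sqrt d)$, and the Koszul--Young flattenings of Kothari et al.\
\cite{KMW} reach $(1-\epsilon)d$.

Limits of linear flattenings for complete tensors were established by
Efremenko et al.\ \cite{EGOW} and Garg et al.\ \cite{GMOW}. Lovitz \cite{Lov}
recently found the sharp leading constant for $n\times n\times n$ tensors.
These bounds do not account for missing entries or unknown variances.

\subsection*{Contributions}
Theorem~\ref{thm:rank} gives an algorithm that decomposes generic incomplete
tensors of rank $r\le R_T(d,m)$ in $d^{O(m)}$ operations. The bounds grow as
follows.
\[
\begin{array}{c|ccc}
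 & r_{\max}\text{ of \cite{GNY24}} & \text{uniqueness bound \eqref{eq:ZK}}
 & R_T(d,m)\\ \hline
m=2p+1 & (d/2)^p/p! & (d/2)^p/p! & d^p/p!\\
m=2p & d^{p-1}/(p-1)! & (d/2)^p/p! & (d/2)^p/p!
\end{array}
\]
In both rows, $R_T$ exceeds the above limits for the block tensor by the
factor $p^p/p!$. For even $m$ and large $d$ it equals \eqref{eq:ZK}, and there
the gain over \cite{ZK} is an algorithm with a global guarantee.

For Gaussian mixtures we also use the entries with repeated labels.
Theorem~\ref{thm:gmm} recovers all parameters for $r\le R_G(d,m)$ and
$d\ge15$. When $d\ge2m+1$, this is strictly more than \eqref{eq:rmax} and
\eqref{eq:ZK} for both parities of $m$. For example, at $d=15$ and $m=7$ the
number of components rises from $20$ in \cite{GNY24} to $165$.
Theorem~\ref{thm:smooth} gives polynomial sample complexity in the same range
for smoothed parameters.

Theorem~\ref{thm:barrier} is a matching upper bound: a linear flattening of
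$M_0,\ldots,M_m$ cannot detect more than $(1+o(1))R_T(d,m)$ components. In
particular, no such flattening removes the factor $2^{-p}$ in the even case.
This is a limit on a class of methods, not a lower bound for all algorithms.

Section~\ref{sc:pre} fixes notation. Section~\ref{sc:dec} contains the
decomposition algorithm and Section~\ref{sc:err} its error analysis.
Section~\ref{sc:gmm} treats Gaussian mixtures, and Section~\ref{sc:bar} proves
the upper bound.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
We write $[d]=\{1,\ldots,d\}$ and $e_j$ for the $j$th unit vector. A
\emph{label} is a vector $\alpha\in\N^d$, with degree
$|\alpha|=\sum_j\alpha_j$ and support $\supp\alpha=\{j:\alpha_j>0\}$. The norm
$\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Orthogonal
complements are taken for the bilinear form $u^Tv$. A property is
\emph{generic} if it holds outside the zero set of a nonzero polynomial. It
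then holds for almost all real and almost all complex values.

\subsection*{Two settings}
The tensor and Gaussian problems can be handled together. In each we have
polynomials $\phi_\alpha(\theta)$ in the parameter $\theta$ of one component,
and label sets $\sB_t(A)$ for $A\subseteq[d]$.
\begin{itemize}
\item[(T)] Here $\theta=q\in\bC^d$ and $\phi_\alpha(\theta)=q^\alpha$. The set
$\sB_t(A)$ consists of all $\alpha\in\{0,1\}^d$ with $|\alpha|=t$ and
$\supp\alpha\subseteq A$. For $|A|=k$ its size is $h(k,t)=\binom kt$.
\item[(G)] Here $\theta=(\mu,s)$, and $\phi_\alpha(\theta)$ is the moment
$\mathbb E[z^\alpha]$ of $z\sim\mathcal N(\mu,\diag(s))$, that is,
\begin{equation}\label{eq:mgf}
\phi_\alpha(\mu,s)=\partial_x^\alpha
\exp\Big(\sum_j\big(\mu_jx_j+\tfrac12s_jx_j^2\big)\Big)\Big|_{x=0}.
\end{equation}
The set $\sB_t(A)$ consists of all $\alpha\in\N^d$ with $|\alpha|\le t$ and
$\supp\alpha\subseteq A$. For $|A|=k$ its size is $h(k,t)=\binom{k+t}t$.
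\end{itemize}
In both settings the given data are
\begin{equation}\label{eq:data}
f_\gamma=\sum_{i=1}^r\lambda_i\phi_\gamma(\theta_i),\qquad\gamma\in\sB_m([d]),
\end{equation}
with $\lambda_i=1$ in (T) and $\lambda_i=\omega_i$ in (G). They are the
entries of $(\cF_m)_{\Omega_m}$ and of $M_0,\ldots,M_m$, respectively. We have
\begin{equation}\label{eq:prod}
\phi_\alpha=\prod_{j=1}^d\phi_{\alpha_je_j},\qquad\phi_0=1.
\end{equation}
In (G), $\phi_\alpha$ is $\mu^\alpha$ plus terms that contain $s$ and have
lower degree in $\mu$. Hence the $\phi_\alpha$ are linearly independent in
both settings.

For a label set $\sR$, let
$\Phi_\sR=(\phi_\alpha(\theta_i))_{\alpha\in\sR,\,i\in[r]}$, and let
$\Phi_\alpha$ be its row with label $\alpha$.

\begin{lemma}\label{lem:inv}
If $|\sR|=r$, then $\Phi_\sR$ is generically invertible.
\end{lemma}
\begin{proof}
In (G), put $s_1=\cdots=s_r=0$. In either setting the $r!$ terms of
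$\det\Phi_\sR$ are then distinct monomials.
\end{proof}

\section{Incomplete Tensor Decompositions}\label{sc:dec}

In this section we develop the algorithm and determine the ranks it can
compute. The constructions apply to both settings unless (T) is specified. Fix
positive integers $a,b,k,l$ such that
\begin{equation}\label{eq:adm}
\begin{gathered}
a+b=m,\qquad k+l=d-1,\qquad r\le\min\{h(k,a),h(l,b)\},\\
a\ge b,\qquad k=\lfloor(d-1)/2\rfloor\ \text{ if }a=b.
\end{gathered}
\end{equation}
They exist when $r\le R_T(d,m)$ in (T) and when $r\le R_G(d,m)$ in (G).
Indeed, the pairs $(k,a)$ and $(l,b)$ can be exchanged, and for $a=b$ the most
even split is best. Note that $a\ge2$, and that $k\ge a$ and $l\ge b$ in (T).
Define
\[
\sM=\{\alpha\in\sB_a([d]):|\supp\alpha|\le k+1\},\qquad
v(\theta)=(\phi_\alpha(\theta))_{\alpha\in\sM}.
\]
Let $v_i=v(\theta_i)$ and $V=(v_1,\ldots,v_r)$. We first compute the span of
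the $v_i$ and then locate the $v_i$ inside it.

For each $k$-subset $A\subseteq[d]$, let $\sR(A)$ consist of the first $r$
labels of $\sB_a(A)$ in the lexicographic order. For each $(k+1)$-subset $W$,
let $\sC(W)$ consist of the first $r$ labels of $\sB_b([d]\setminus W)$. For
$\sR\subseteq\sB_a(W)$, the matrix
\begin{equation}\label{eq:H}
H_W[\sR]:=(f_{\alpha+\beta})_{\alpha\in\sR,\,\beta\in\sC(W)}
=\Phi_\sR\diag(\lambda)\,\Phi_{\sC(W)}^T
\end{equation}
contains only known entries. The factorization follows from \eqref{eq:prod}.

For each $\alpha\in\sM$ we fix a chain of $k$-subsets $A_0=[k],A_1,\ldots,A_t$
as follows. While the current set misses at least two elements of
$\supp\alpha$, it has an element outside $\supp\alpha$, and we replace that
element by a missing one. The process stops with $t<a$, and
$A_t\cup\supp\alpha$ lies in a $(k+1)$-subset $W$. With
$W_j=A_{j-1}\cup A_j$, define the row vector
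\begin{equation}\label{eq:G}
\begin{aligned}
G_\alpha&=H_W[\{\alpha\}]\,H_W[\sR(A_t)]^{-1}\,T_t\cdots T_1,\\
T_j&=H_{W_j}[\sR(A_j)]\,H_{W_j}[\sR(A_{j-1})]^{-1}.
\end{aligned}
\end{equation}
Let $G$ be the matrix with rows $G_\alpha$, and let $P=\Phi_{\sR([k])}$.

\begin{lemma}\label{lem:G}
If $\Phi_{\sR(A)}$ and $\Phi_{\sC(W)}$ are invertible for all sets $A,W$ that
occur in \eqref{eq:G}, then $G=VP^{-1}$.
\end{lemma}
\begin{proof}
By \eqref{eq:H}, $T_j=\Phi_{\sR(A_j)}\Phi_{\sR(A_{j-1})}^{-1}$, and the first
two factors of $G_\alpha$ multiply to $\Phi_\alpha\Phi_{\sR(A_t)}^{-1}$. The
product telescopes to $\Phi_\alpha P^{-1}$.
\end{proof}

In (T), the lemma says that
$\sum_{\beta\in\sR([k])}G_{\alpha\beta}x^\beta-x^\alpha$ vanishes at every
$q_i$. These are generating polynomials in the sense of \cite{Nie17}. Formula
\eqref{eq:G} rests on the same vanishing minors as the completion in
\cite{ZK}, but it allows the two groups of coordinates to have very different
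sizes.

To separate the $v_i$ we use quadratic equations, following \cite{DCC,JLV}.
For labels in $\sM$, write $(\alpha,\beta)\sim(\alpha',\beta')$ if
$\{\alpha_j,\beta_j\}=\{\alpha_j',\beta_j'\}$ as multisets for every $j$. Let
$\cQ$ be the span of the corresponding quadratic forms
$X_\alpha X_\beta-X_{\alpha'}X_{\beta'}$ on $\bC^\sM$. We identify a quadratic
form with its symmetric matrix. By \eqref{eq:prod},
$v(\theta)^TQv(\theta)=0$ for all $Q\in\cQ$ and all $\theta$. For
$\xi\in\bC^r$, consider the linear system in a symmetric $r\times r$ matrix
$Y$:
\begin{equation}\label{eq:Y}
Ye_1=\xi,\qquad(GYG^T)_{\alpha\beta}-(GYG^T)_{\alpha'\beta'}=0
\quad\text{for }(\alpha,\beta)\sim(\alpha',\beta').
\end{equation}
We solve it for two vectors $\xi,\eta$, and write $\xi'=P^{-1}\xi$ and
$\eta'=P^{-1}\eta$. The following conditions are needed.
\begin{itemize}
\item[(i)] All entries of $V$ are nonzero.
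\item[(ii)] The hypothesis of Lemma~\ref{lem:G} holds.
\item[(iii)] For all $i<j$ there is $Q^{ij}\in\cQ$ with $\|Q^{ij}\|=1$,
$v_i^TQ^{ij}v_j\ne0$, and $Q^{ij}v_t=0$ for $t\ne i,j$.
\item[(iv)] All $\eta_i'$ are nonzero, and the ratios $\xi_i'/\eta_i'$ are
distinct.
\end{itemize}

\begin{lemma}\label{lem:Y}
Under (i)--(iv), system \eqref{eq:Y} has a unique solution $Y(\xi)$, and
\[
Y(\xi)Y(\eta)^{-1}=P\diag(\xi_1'/\eta_1',\ldots,\xi_r'/\eta_r')P^{-1}.
\]
\end{lemma}
\begin{proof}
Write $Y=PCP^T$ with $C$ symmetric, so that $GYG^T=VCV^T$. The second group of
equations says that $\tr(QVCV^T)=0$ for all $Q\in\cQ$. This holds for diagonal
$C$. Conversely, it forces $C$ to be diagonal, because
\begin{equation}\label{eq:Cij}
\tr(Q^{ij}VCV^T)=2C_{ij}\,v_i^TQ^{ij}v_j.
\end{equation}
The equation $Ye_1=\xi$ now reads $C_{ii}P_{1i}=\xi_i'$, and $P_{1i}\ne0$ by
(i). Hence $Y(\xi)=P\diag(\xi_i'/P_{1i})P^T$, and likewise for $\eta$.
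\end{proof}

\begin{alg}\label{alg:dec}
(Decomposition of an incomplete symmetric tensor.)
\begin{itemize}
\item[Input:] The data \eqref{eq:data}, the rank $r$, and integers satisfying
\eqref{eq:adm}.
\item[Step 1.] Compute $G$ by \eqref{eq:G}.
\item[Step 2.] Choose $\xi,\eta$ at random and solve \eqref{eq:Y} for each.
Compute the eigenvectors $w_1,\ldots,w_r$ of $Y(\xi)Y(\eta)^{-1}$ and put
$\tilde v_i=Gw_i$.
\item[Step 3.] In setting (T), put $(u_i)_1=1$. For $j\ge2$, pick
$\nu\in\sB_{a-1}([d]\setminus\{1,j\})$ and put
$(u_i)_j=(\tilde v_i)_{\nu+e_j}/(\tilde v_i)_{\nu+e_1}$. Fix
$\beta\in\sB_b([d]\setminus[k])$ and solve
\[
\sum_{i=1}^r\tau_iu_i^{\alpha+\beta}=f_{\alpha+\beta},\qquad\alpha\in\sR([k]).
\]
\item[Output:] The decomposition $\sum_{i=1}^r\tau_iu_i^{\otimes m}$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:dec}
Assume (i)--(iv). In both settings, the vectors $\tilde v_i$ equal the $v_i$
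up to order and nonzero scalars. The same holds for the vectors $v_i'$ of any
other representation \eqref{eq:data} of the data with at most $r$ terms. In
(T), Algorithm~\ref{alg:dec} returns $q_1^{\otimes m},\ldots,q_r^{\otimes m}$,
and this is the only decomposition of $(\cF_m)_{\Omega_m}$ with at most $r$
terms.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:Y}, the $w_i$ are multiples of the columns of $P$. Since
$GP=V$, the first claim follows.

Take another representation with at most $r$ terms. The matrices inverted in
\eqref{eq:G} have rank $r$, and they factor as in \eqref{eq:H} for this
representation too. So it has exactly $r$ terms and satisfies (ii). By
Lemma~\ref{lem:G}, its vectors $v_t'$ form a basis of the column space of $G$.
Write $v_t'=Vc$. Each $Q^{ij}$ vanishes at $v_t'$, so \eqref{eq:Cij} with
$C=cc^T$ gives $c_ic_j=0$ for $i<j$. Thus $v_t'$ is a multiple of a single
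$v_i$.

In (T), all entries of $q_i$ are nonzero by (i), and Step~3 gives
$u_i=q_i/(q_i)_1$. The matrix of the last system is
$P\diag(q_i^\beta/(q_i)_1^m)$. It is invertible, so $\tau_i=(q_i)_1^m$. The
same computation applies to any other decomposition with at most $r$ terms,
which proves uniqueness.
\end{proof}

It remains to show that (iii) costs nothing in the rank. We give two
sufficient conditions. The second is a dimension count of the kind used in
\cite{JLV}.

\begin{lemma}\label{lem:quad}
Let $r\ge2$. Condition (iii) holds generically in each of the following cases.
\begin{itemize}
\item[(a)] There are labels $\pi\ne\pi'$ and a set $\sC$ of $r$ labels whose
supports avoid $\supp\pi\cup\supp\pi'$, such that $\pi+\sC$ and $\pi'+\sC$ lie
in $\sM$.
\item[(b)] We have $a=p\le k$. Moreover, for some $n\ge p$, with $n\le d$ in
(T) and $n\le d+1$ in (G), the numbers $n_0=\binom np$ and $D=n_0-1-p(n-p)$
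satisfy
\begin{equation}\label{eq:count}
\binom c2>n_0\Big(c-\frac D3\Big)
\quad\text{for some integer }c\in[r-2,n_0].
\end{equation}
\end{itemize}
Inequality \eqref{eq:count} holds with $c=r-2$ whenever $D\ge3r$.
\end{lemma}
\begin{proof}
It suffices to show that any $r-2$ vectors $v(\theta_t)$ lie in the kernel of
some nonzero $Q\in\cQ$. Indeed, fix $i<j$. The linear system $Qv(\theta_t)=0$,
$t\ne i,j$, then has a nonzero solution over the field of rational functions
in these $\theta_t$. After clearing denominators, $Q$ has polynomial entries
that do not involve $\theta_i,\theta_j$. The $\phi_\alpha$ are linearly
independent, so $v(\theta_i)^TQv(\theta_j)$ is a nonzero polynomial. This
gives (iii) generically.

(a) There are independent vectors $g,g'\in\bC^\sC$ orthogonal to the $r-2$
vectors $(\phi_\beta(\theta_t))_{\beta\in\sC}$. Put
$\ell(\pi,g)=\sum_\beta g_\beta X_{\pi+\beta}$ and
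\[
Q=\ell(\pi,g)\,\ell(\pi',g')-\ell(\pi',g)\,\ell(\pi,g').
\]
Then $Q\in\cQ$, since
$(\pi+\beta,\pi'+\beta')\sim(\pi'+\beta,\pi+\beta')$. The sets $\pi+\sC$ and
$\pi'+\sC$ are disjoint, so the four linear forms are independent and $Q\ne0$.
All four vanish at each $v(\theta_t)$ by \eqref{eq:prod}. Hence
$Qv(\theta_t)=0$.

(b) Regard the $p$-subsets of $[n]$ as $0/1$ labels in $\sM$, where in (G) the
element $n$ is first deleted. Two pairs of subsets with the same union and
intersection are related by $\sim$. For each $S$ there are $D$ subsets $T$ with
$j:=|T\setminus S|\ge2$. So there are $n_0D/2$ such unordered pairs, and each
shares its union and intersection with a class of $\frac12\binom{2j}j\ge3$
pairs. A class of size $e$ gives $e-1\ge2e/3$ independent binomials. Thus
$\cQ$ contains at least $n_0D/3$ independent forms in these $n_0$ variables.
Requiring a given $c$-dimensional subspace of $\bC^{n_0}$ to lie in the kernel
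imposes at most $cn_0-\binom c2$ linear conditions. By \eqref{eq:count}, a
nonzero solution remains.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $m\ge3$ and $1\le r\le R_T(d,m)$. For generic $q_1,\ldots,q_r\in\bC^d$ and
generic $\xi,\eta$, Algorithm~\ref{alg:dec} computes the decomposition
\eqref{eq:F} from $(\cF_m)_{\Omega_m}$, and this decomposition is unique. It
uses $d^{O(m)}$ arithmetic operations and one eigenvalue decomposition of size
$r$.
\end{theorem}
\begin{proof}
Conditions (i), (ii) and (iv) are generic by Lemma~\ref{lem:inv}. For (iii) we
may assume $r\ge2$.

If $a>b$, take $W=[k+1]$. Since $1\le a-b\le k$, the set $\sB_{a-b}(W)$
contains two labels $\pi\ne\pi'$. Lemma~\ref{lem:quad}(a) applies with
$\sC=\sC(W)$.

If $a=b=p$, then $2\le p\le k$ and $r\le\binom kp$. We apply
Lemma~\ref{lem:quad}(b) with $n=2k+1$. For $p=2$,
\[
D=(2k-1)(k-1)\ge3\binom k2\ge3r.
\]
For $p\ge3$, fix a $p$-subset $S\subseteq[k]$ and count only the subsets $T$
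with at least two elements outside $[k]$. This gives
\[
D\ge\sum_{j=2}^p\binom{k+1}j\binom k{p-j}
\ge\sum_{j=2}^p\binom pj\binom kp\ge4r.
\]
Theorem~\ref{thm:dec} now applies. The operation count follows from
$r\le|\sM|\le(d+1)^m$.
\end{proof}

\begin{remark}\label{rem:asy}
Let $m=2p+1$. Take $a=p+1$ and $k=\lceil((p+1)d^p)^{1/(p+1)}\rceil+p$. Then
$\binom k{p+1}\ge d^p/p!$, so $R_T(d,m)\ge\binom{d-1-k}p$ for large $d$. Every
term of \eqref{eq:RT} has $\min(a,b)\le p$, and therefore
\[
R_T(d,2p+1)=\big(1-O(d^{-1/(p+1)})\big)\frac{d^p}{p!}.
\]
For $m=2p$, the terms with $a\ne b$ are $O(d^{p-1})$, so $R_T(d,2p)$ equals
\eqref{eq:ZK} for large $d$. With \eqref{eq:rmax}, this gives the growth rates
in the introduction. For every $d\ge2m+1$, the choice $b=p$ and
$k=\lfloor(d-1)/2\rfloor$ shows that $R_T(d,m)$ is at least \eqref{eq:ZK}.
Also $R_T(d,m)\ge r_{\max}$, because $\binom{k+1}{a+1}\ge\binom ka$.
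\end{remark}

\section{Tensor Approximations and Error Analysis}\label{sc:err}

Suppose that only an approximation $\hat f$ of the data is available. We run
Algorithm~\ref{alg:dec} on $\hat f$, solving \eqref{eq:Y} by least squares,
and mark the computed quantities with hats. No nonlinear optimization is
needed.

Assume (i)--(iv) for the exact data. Let $\Gamma\ge2$ be an upper bound for
the norms of the matrices in (ii) and of their inverses, and for
\begin{equation}\label{eq:Gamma}
|\lambda_i|^{\pm1},\quad|V_{\alpha i}|^{\pm1},\quad|v_i^TQ^{ij}v_j|^{-1},\quad
\|\xi\|,\quad\|\eta\|,\quad|\eta_i'|^{-1},\quad
|\xi_i'\eta_j'-\xi_j'\eta_i'|^{-1}\quad(i<j).
\end{equation}

\begin{theorem}\label{thm:err}
There is a constant $c$, depending only on $m$, with the following property.
Let $\epsilon=\|\hat f-f\|\le(d\Gamma)^{-c}$. In both settings, the vectors
$\hat v_i$ from Step~2 satisfy $\|\hat v_i-v_i\|\le(d\Gamma)^c\epsilon$ after
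reordering and rescaling. In (T), we also have
\[
\|\hat\tau_i\hat u_i^{\otimes m}-q_i^{\otimes m}\|\le(d\Gamma)^c\epsilon.
\]
\end{theorem}
\begin{proof}
Write $x\lesssim y$ if $x\le(d\Gamma)^{c'}y$ with $c'$ depending only on $m$.
All matrix sizes are $\lesssim1$. By \eqref{eq:H}, each row of $G$ is a product
of at most $2m$ data matrices and inverses, all of norm $\lesssim1$. Hence
$\|\hat G-G\|\lesssim\epsilon$.

Let $\mathcal A$ be the linear map given by the left sides of \eqref{eq:Y}.
Its coefficients are quadratic in $G$, so
$\|\hat{\mathcal A}-\mathcal A\|\lesssim\epsilon$. We claim that
$\|Y\|\lesssim\|\mathcal AY\|$ for every symmetric $Y$. Write $Y=PCP^T$. In
$VCV^T$, replace all entries in each $\sim$-class by one of them. This changes
the matrix by $\lesssim\|\mathcal AY\|$ and makes it orthogonal to $\cQ$. By
\eqref{eq:Cij}, $|C_{ij}|\lesssim\|\mathcal AY\|$ for $i\ne j$. The identity
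$CP^Te_1=P^{-1}Ye_1$ and $|P_{1i}|\ge\Gamma^{-1}$ then give the same bound for
$|C_{ii}|$, which proves the claim.

Consequently $\hat{\mathcal A}$ is injective and its pseudoinverse has norm
$\lesssim1$. The exact system is consistent, so
\[
\hat Y(\xi)-Y(\xi)=\hat{\mathcal A}^+(\mathcal A-\hat{\mathcal A})Y(\xi)
\]
has norm $\lesssim\epsilon$, and likewise for $\eta$. The formula for $Y(\eta)$
in the proof of Lemma~\ref{lem:Y} gives $\|Y(\eta)^{-1}\|\lesssim1$. Therefore
\[
P^{-1}\hat Y(\xi)\hat Y(\eta)^{-1}P=\diag(\xi_i'/\eta_i')+E,\qquad
\|E\|\lesssim\epsilon.
\]
The gaps between the numbers $\xi_i'/\eta_i'$ have reciprocals $\lesssim1$. By
Gershgorin's theorem, there is one simple eigenvalue within
$\lesssim\epsilon$ of each of them. The rows $j\ne i$ of the eigenvalue
equation show that the $i$th eigenvector can be scaled to lie within
$\lesssim\epsilon$ of $e_i$. Multiplying by $\hat GP$ gives the first
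assertion.

Step~3 does not depend on the scaling of $\hat v_i$, and the entries of $v_i$
have modulus at least $\Gamma^{-1}$. So $\|\hat u_i-u_i\|\lesssim\epsilon$ and
$|(u_i)_j|^{\pm1}\le\Gamma^2$. From $(q_i)_1^a=V_{\alpha i}/u_i^\alpha$ we get
$|(q_i)_j|^{\pm1}\lesssim1$. Thus the matrix $P\diag(q_i^\beta/(q_i)_1^m)$ of
the last system and its inverse have norm $\lesssim1$, and
$|\hat\tau_i-\tau_i|\lesssim\epsilon$. The second assertion follows.
\end{proof}

\section{Learning Diagonal Gaussian Mixtures}\label{sc:gmm}

We now work in setting (G), with
$\theta_i=(\mu_i,\sigma_{i1}^2,\ldots,\sigma_{id}^2)$. Since $a\ge2$, the
labels $0$, $e_j$ and $2e_j$ belong to $\sM$. The means and variances can
therefore be read directly from the vectors $v_i$.

\begin{alg}\label{alg:gmm}
(Recovery of the mixture parameters.)
\begin{itemize}
\item[Input:] The moments $f_\gamma$ with $|\gamma|\le m$ or their estimates,
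the number $r$, and integers satisfying \eqref{eq:adm}.
\item[Step 1.] Run Steps 1 and 2 of Algorithm~\ref{alg:dec} in setting (G),
with real $\xi,\eta$. Scale each $\tilde v_i$ so that $(\tilde v_i)_0=1$.
\item[Step 2.] Put $(\mu_i)_j=(\tilde v_i)_{e_j}$ and
$\sigma_{ij}^2=(\tilde v_i)_{2e_j}-(\tilde v_i)_{e_j}^2$.
\item[Step 3.] Solve $\sum_i\omega_i(\tilde v_i)_\alpha=f_\alpha$ for
$\alpha\in\sR([k])$.
\item[Output:] The parameters $(\omega_i,\mu_i,\Sigma_i)$, $i\in[r]$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:gmm}
Let $m\ge3$, $d\ge15$ and $r\le R_G(d,m)$. Consider a diagonal Gaussian mixture
with positive weights and generic means and variances. It is the only diagonal
mixture with at most $r$ components that has its moments of order at most $m$.
For generic $\xi,\eta$, Algorithm~\ref{alg:gmm} recovers it with $d^{O(m)}$
operations and one eigenvalue decomposition. If the moments have error
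$\epsilon\le(d\Gamma)^{-c}$, then the output is real and each parameter has
error at most $(d\Gamma)^c\epsilon$. Here $c$ depends only on $m$.
\end{theorem}
\begin{proof}
As before, only the genericity of (iii) for $r\ge2$ needs an argument. By
\eqref{eq:adm}, one of the following three cases occurs.

\emph{Case 1: $a>b$ and $\min(b,l)\le k$.} Use Lemma~\ref{lem:quad}(a) with
$\pi=0$, $\pi'=e_1$ and $\sC=\sC([k+1])$. The resulting labels have degree at
most $b+1\le a$ and support of size at most $k+1$.

\emph{Case 2: $a>k$ and $l\ge k$.} Choose disjoint $k$-subsets
$A,A'\subseteq[d-1]$. Since $(k+a)/a<2$,
\[
|\sB_{a-1}(A)\cup\sB_{a-1}(A')|=2\binom{k+a-1}{a-1}-1\ge\binom{k+a}a\ge r.
\]
Use Lemma~\ref{lem:quad}(a) with $\pi=0$, $\pi'=e_d$ and $\sC$ inside this
union.

\emph{Case 3: $a=b=p\le k$.} Here $k\ge7$ and $r\le\binom{k+p}p$. Use
Lemma~\ref{lem:quad}(b) with $n=2k+2$. For $p\ge3$,
\[
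n_0\Big/\binom{k+p}p=\prod_{j=1}^p\frac{2k+3-j}{k+j}
\ge\frac{4k(2k+1)}{(k+2)(k+3)}\ge4,
\]
because every factor is at least one. Also
$1+p(n-p)\le1+(k+1)^2\le\binom{k+3}3\le\binom{k+p}p$. Hence $D\ge3r$. For
$p=2$, take $c=\binom{k+2}2-2$. Then $D=k(2k-1)$, and the right side of
\eqref{eq:count} is $n_0(11k-k^2-6)/6$. It equals $440,459,380,154$ for
$k=7,8,9,10$ and is negative for $k\ge11$. The left side is at least
$\binom{34}2=561$.

Since $\phi_0=1$, Theorem~\ref{thm:dec} now determines the $v_i$ exactly, for
this mixture and for any other with at most $r$ components and the same
moments. They determine the means and variances. The system in Step~3 has the
invertible matrix $P$, so it determines the weights.

For the error bound, apply Theorem~\ref{thm:err}. The remaining steps divide by
a number close to one, evaluate quadratic polynomials, and solve a system whose
matrix is close to $P$, with $\|P^{-1}\|\le\Gamma$. They lose only a further
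power of $d\Gamma$. Finally, the real matrix $\hat Y(\xi)\hat Y(\eta)^{-1}$ has
exactly one eigenvalue in each of $r$ disjoint discs with real centers. So its
eigenvalues, and hence the output, are real.
\end{proof}

The constant $\Gamma$ is polynomially bounded once the parameters are slightly
perturbed. The proof uses the leave-one-out argument of \cite{BCMV,BCPV}, which
applies directly to the quadrics $Q^{ij}$.

\begin{theorem}\label{thm:smooth}
Let $m\ge3$, $d\ge15$, $r\le R_G(d,m)$, $K\ge2$ and $\omega_i\ge1/K$. Let the
$\theta_i$ be independent, each uniform in an axis-parallel cube of side $1/K$
inside $[-K,K]^d\times[0,K]^d$. Let $\xi,\eta$ be independent and uniform in
$[0,1]^r$. There is $c=c(m)$ such that, for $\epsilon,\delta\in(0,1)$,
Algorithm~\ref{alg:gmm} applied to the empirical moments of
$N\ge(dK/\delta)^c\epsilon^{-2}$ samples finds all parameters to accuracy
$\epsilon$ with probability at least $1-\delta$.
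\end{theorem}
\begin{proof}
The Carbery--Wright inequality \cite[Theorem~8]{CW} states that a nonzero real
polynomial $g$ of degree at most $e$ satisfies
$\mathbb P(|g|\le t\|g\|_{L^2})\le Cet^{1/e}$ under any log-concave probability
measure, with $C$ absolute. Take $e=2m$ and the uniform measure on one of our
cubes, or on a product of two. Expanding $g$ in products of Legendre
polynomials shows that its coefficient norm is at most
$(dK)^{O(1)}\|g\|_{L^2}$. So if the coefficient norm is at least one, then
\begin{equation}\label{eq:anti}
\mathbb P(|g|\le t)\le(dK)^{O(1)}t^{1/(2m)}.
\end{equation}

The coefficient of $\mu^\alpha$ in $\sum_\beta c_\beta\phi_\beta$ is
$c_\alpha$. Thus \eqref{eq:anti} applies to each entry of $V$. Conditionally on
the other parameters, it also applies to the inner product of a column of a
matrix in (ii) with a unit normal to its other columns. This bounds the rows of
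the inverse. By the proofs of Lemma~\ref{lem:quad} and Theorem~\ref{thm:gmm},
we can choose a real $Q^{ij}\in\cQ$ of norm one that depends only on the
$\theta_t$ with $t\ne i,j$ and annihilates those $v_t$. The coefficient of
$\mu_i^\alpha\mu_j^\beta$ in $v_i^TQ^{ij}v_j$ is $Q^{ij}_{\alpha\beta}$, so
\eqref{eq:anti} applies again. Finally, given $P$, the polynomials $\eta_i'$
and $\xi_i'\eta_j'-\xi_j'\eta_i'$ in $(\xi,\eta)$ have coefficient norms at
least $\|P\|^{-1}$ and $\|P\|^{-2}$.

There are $d^{O(m)}$ such events, and the other quantities defining $\Gamma$
are always at most $(dK)^{O(1)}$. By a union bound, we can take
$\Gamma\le(dK/\delta)^{O(1)}$ with probability at least $1-\delta/2$. The
moments of order at most $2m$ are bounded by $K^{O(1)}$, so
$\mathbb E\|\hat f-f\|^2\le(dK)^{O(1)}/N$. Markov's inequality and the error
bound of Theorem~\ref{thm:gmm} complete the proof.
\end{proof}

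\begin{remark}
Table~\ref{tab} evaluates the bounds for some dimensions considered in
\cite{GNY24}. The bounds that use only distinct labels never exceed $2^{d/2}$,
whereas $R_G(d,m)$ is unbounded as $m$ grows.

For $m=3$ we have $R_G(d,3)=d-\sqrt{2d}+O(1)$, and no method can go beyond
$d+1$. Indeed, for fixed weights and means, the moments of order at most three
depend on $\sigma_{1j}^2,\ldots,\sigma_{rj}^2$ only through the vector
$\sum_i\omega_i\sigma_{ij}^2(1,\mu_i)\in\re^{d+1}$.
\end{remark}

\begin{table}[ht]
\centering
\caption{Number of components covered by each bound.}\label{tab}
\begin{tabular}{clrrrrr}
\toprule
$d$ & bound & $m=3$ & $m=4$ & $m=5$ & $m=6$ & $m=7$\\
\midrule
15 & $r_{\max}$ of \cite{GNY24} & 6 & 8 & 15 & 20 & 20\\
   & uniqueness bound \eqref{eq:ZK} & 7 & 21 & 21 & 35 & 35\\
   & $R_T$ & 9 & 21 & 21 & 35 & 35\\
   & $R_G$ & 11 & 36 & 55 & 120 & 165\\
\midrule
25 & $r_{\max}$ of \cite{GNY24} & 11 & 16 & 55 & 84 & 165\\
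   & uniqueness bound \eqref{eq:ZK} & 12 & 66 & 66 & 220 & 220\\
   & $R_T$ & 17 & 66 & 91 & 220 & 286\\
   & $R_G$ & 20 & 91 & 153 & 455 & 715\\
\midrule
40 & $r_{\max}$ of \cite{GNY24} & 19 & 29 & 171 & 286 & 969\\
   & uniqueness bound \eqref{eq:ZK} & 19 & 171 & 171 & 969 & 969\\
   & $R_T$ & 30 & 171 & 300 & 969 & 1771\\
   & $R_G$ & 33 & 210 & 406 & 1540 & 3060\\
\bottomrule
\end{tabular}
\end{table}

\section{The Limit of Linear Flattenings}\label{sc:bar}

A \emph{linear flattening} is a nonzero linear map $L$ from complex vectors
$f=(f_\gamma)_{|\gamma|\le m}$ to matrices of some fixed size. We write
$L(\mu,s)$ for its value at $(\phi_\gamma(\mu,s))_\gamma$. Following
\cite{GMOW}, define its potency by
\[
\rho=\max_{\mu,s}\rank L(\mu,s),\qquad\Pot(L)=\frac{\max_f\rank L(f)}{\rho}.
\]
The number $\rho$ is the generic rank of a polynomial matrix, so it is the same
for complex parameters as for actual Gaussians. The moments of a mixture with
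$r$ components satisfy $\rank L(f)\le r\rho$. If $r>\Pot(L)$, this inequality
holds strictly for every $f$, and the rank cannot be additive over the
components. The methods of \cite{GNY24,JLV,KMW} all start from such additivity.
So does ours: the matrices \eqref{eq:H} are flattenings with $\rho=1$, and they
attain potency $R_G(d,m)$. Flattenings of the incomplete tensor are the special
case in which $L$ reads only $(M_m)_{\Omega_m}$.

We expand a factorization of $L(\mu,s)$ in a Taylor series, as in \cite{EGOW}.
The additional input is the heat equation
\begin{equation}\label{eq:heat}
\partial_{s_j}L(\mu,s)=\tfrac12\,\partial_{\mu_j}^2L(\mu,s),
\end{equation}
which follows from \eqref{eq:mgf}.

Where a fixed $\rho\times\rho$ submatrix $L_{I,J}$ is invertible, we have
$L=L_{:,J}L_{I,J}^{-1}L_{I,:}$. Thus $L(\mu,s)=U'(\mu,s)^TU(\mu,s)$ for
rational matrices $U,U'$ with $\rho$ rows. Fix a generic point $(\mu^0,s^0)$.
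For $t\le m$, let
\[
K_t=\{z:\partial_\mu^\alpha U(\mu^0,s^0)z=0\text{ for all }|\alpha|<t\}.
\]
For $z\in K_t$, let $[z]_t$ be the part of degree $t$ in the Taylor series of
$U(\mu^0+x,s^0)z$ in $x$. Let $\cU_t$ be the space of these $\bC^\rho$-valued
forms. Define $K_t'$, $[z']_t$ and $\cU_t'$ from $U'$ in the same way.

\begin{lemma}\label{lem:jet}
There are subspaces $E_1,\ldots,E_d\subseteq\bC^\rho$ with the following
property. If $1\le t\le m$ and $\alpha_j>0$, then the coefficient of $x^\alpha$
lies in $E_j$ for every form in $\cU_t$, and in $E_j^\perp$ for every form in
$\cU_t'$.
\end{lemma}
\begin{proof}
We first show that $\partial_j\cU_t\subseteq\cU_{t-1}$. This is the classical
prolongation property of fundamental forms \cite{GH}. The equations defining
$K_t$ have constant rank near the generic point. So each $z\in K_t$ extends to
an analytic function $z(\mu)$ with $(\partial^\alpha U)(\mu,s^0)z(\mu)=0$ for
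$|\alpha|<t$. Differentiating in $\mu_j$ at $\mu^0$ gives
\[
(\partial^{\alpha+e_j}U)z+(\partial^\alpha U)\,\partial_jz=0,\qquad|\alpha|<t.
\]
For $|\alpha|<t-1$ the first term vanishes, so $\partial_jz\in K_{t-1}$. For
$|\alpha|=t-1$ we obtain $\partial_j[z]_t=-[\partial_jz]_{t-1}$, as required.
The same holds for $\cU_t'$.

Put $E_j=\partial_j\cU_1$ and $E_j'=\partial_j\cU_1'$. If $u\in\cU_t$,
$|\alpha|=t$ and $\alpha_j>0$, then $\partial^{\alpha-e_j}u\in\cU_1$, and hence
$\partial^\alpha u\in E_j$. Likewise $\partial^\alpha u'\in E_j'$ for
$u'\in\cU_t'$.

It remains to show that $E_j'\subseteq E_j^\perp$. Take $z\in K_1$ and
$z'\in K_1'$. Both factors of $z'^TLz=(U'z')^T(Uz)$ vanish at $(\mu^0,s^0)$, so
its derivative in $s_j$ is zero there. By \eqref{eq:heat}, so is its second
derivative in $\mu_j$, which equals $2(\partial_j[z']_1)^T(\partial_j[z]_1)$.
\end{proof}

Fix a linear functional $\Lambda$ on polynomials in $x$ of degree at most $m$.
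For $t+t'=m$, let $r_{t',t}$ be the rank of the bilinear form
$(u',u)\mapsto\Lambda(u'^Tu)$ on $\cU_{t'}'\times\cU_t$. For real
$\kappa\ge0$, put
\[
g_t(\kappa)=\kappa(\kappa+1)\cdots(\kappa+t-1)/t!.
\]
For $t\ge1$ this function is increasing and convex. The next lemma says that an
arbitrary family $E_1,\ldots,E_d$ does no better than a direct sum of splits of
the coordinates into $\kappa_i$ and $d-\kappa_i$. Its proof uses a filtration
of Harder--Narasimhan type \cite{HN}.

\begin{lemma}\label{lem:HN}
There are positive integers $\rho_i$ with sum $\rho$ and real numbers
$\kappa_i\in[0,d]$ such that, for all $t,t'\ge1$ with $t+t'=m$,
\begin{gather*}
\dim\cU_t\le\sum_i\rho_ig_t(\kappa_i),\qquad
\dim\cU_{t'}'\le\sum_i\rho_ig_{t'}(d-\kappa_i),\\
r_{t',t}\le\sum_i\rho_i\min\{g_t(\kappa_i),\,g_{t'}(d-\kappa_i)\}.
\end{gather*}
\end{lemma}
\begin{proof}
We begin with a count. Suppose that subspaces $F_1,\ldots,F_d$ of a space $F$
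satisfy
\begin{equation}\label{eq:ss}
\sum_{j=1}^d\dim(F_j\cap S)\le\kappa\dim S
\quad\text{for every subspace }S\subseteq F.
\end{equation}
Let $F_\alpha=F\cap\bigcap_{\alpha_j>0}F_j$ and
$n_t=\sum_{|\alpha|=t}\dim F_\alpha$. Since $F_\alpha\subseteq F_j$ when
$\alpha_j>0$,
\[
(t+1)n_{t+1}=\sum_{|\alpha|=t}\sum_{j=1}^d(\alpha_j+1)\dim(F_\alpha\cap F_j)
\le(t+\kappa)n_t.
\]
Hence
\begin{equation}\label{eq:nt}
n_t\le g_t(\kappa)\dim F.
\end{equation}
Suppose in addition that \eqref{eq:ss} is an equality for $S=F$. Then the
annihilators $F_j^\perp\subseteq F^*$ satisfy \eqref{eq:ss} with $d-\kappa$ in
place of $\kappa$. To see this, sum over $j$ the identity
\[
\dim(F_j^\perp\cap S^\perp)=\dim F-\dim S-\dim F_j+\dim(F_j\cap S).
\]

For $Z\subseteq\bC^\rho$, let $\deg Z=\sum_j\dim(E_j\cap Z)$. Start with
$Z_0=0$. Until $\bC^\rho$ is reached, choose $Z_i\supsetneq Z_{i-1}$ to
maximize
\[
\kappa_i=\frac{\deg Z_i-\deg Z_{i-1}}{\rho_i},\qquad
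\rho_i=\dim Z_i-\dim Z_{i-1}.
\]
By maximality, $d\ge\kappa_1\ge\kappa_2\ge\cdots\ge0$. Let $F=Z_i/Z_{i-1}$, and
let $F_j$ be the image of $E_j\cap Z_i$ in $F$. For $S=Z/Z_{i-1}$, the left
side of \eqref{eq:ss} is $\deg Z-\deg Z_{i-1}$. So \eqref{eq:ss} holds with
$\kappa=\kappa_i$, with equality for $S=F$.

Let $\cU_t(i)$ consist of the forms in $\cU_t$ with all coefficients in $Z_i$.
Let $\cU_{t'}'(i)$ consist of the forms in $\cU_{t'}'$ with all coefficients in
$Z_i^\perp$. By Lemma~\ref{lem:jet}, reducing coefficients modulo $Z_{i-1}$
embeds $\cU_t(i)/\cU_t(i-1)$ in $\bigoplus_{|\alpha|=t}F_\alpha$. Similarly,
restricting coefficients to $Z_i$, as functionals, embeds
$\cU_{t'}'(i-1)/\cU_{t'}'(i)$ in the corresponding sum for the $F_j^\perp$. By
\eqref{eq:nt}, these two quotients have dimensions at most
$\rho_ig_t(\kappa_i)$ and $\rho_ig_{t'}(d-\kappa_i)$. Summing over $i$ proves
the first two bounds.

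For every $i_0$, the bilinear form vanishes on
$\cU_{t'}'(i_0)\times\cU_t(i_0)$. Its rank is at most the sum of the two
codimensions, so
\[
r_{t',t}\le\sum_{i\le i_0}\rho_ig_{t'}(d-\kappa_i)
+\sum_{i>i_0}\rho_ig_t(\kappa_i).
\]
The difference $g_t(\kappa_i)-g_{t'}(d-\kappa_i)$ is nonincreasing in $i$. A
suitable $i_0$ therefore selects the smaller term for every $i$.
\end{proof}

\begin{theorem}\label{thm:barrier}
Fix $m\ge3$ and let $d\to\infty$. Every linear flattening $L$ of the moments of
order at most $m$ satisfies
\[
\Pot(L)\le
\begin{cases}
\big(1+O(d^{-1})\big)\,R_T(d,m), & m=2p,\\[2pt]
\big(1+O(d^{-p/(p+1)})\big)\,R_T(d,m), & m=2p+1.
\end{cases}
\]
The implied constants depend only on $m$, and not on $L$ or its size.
\end{theorem}
\begin{proof}
Let $f$ be arbitrary. The polynomials $\phi_\gamma(\mu^0+x,s^0)$ with
$|\gamma|\le m$ form a basis of the polynomials in $x$ of degree at most $m$.
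So there is a functional $\Lambda$ sending each of them to $f_\gamma$, and then
\[
z'^TL(f)z=\Lambda\big(z'^TL(\mu^0+x,s^0)z\big).
\]
Let $z\in K_t$ and $z'\in K_{t'}'$ with $t+t'=m$. The argument of $\Lambda$ has
degree at most $m$ and vanishes to order $m$ at $x=0$. It therefore equals
$[z']_{t'}^T[z]_t$, and $L(f)$ has rank $r_{t',t}$ on $K_{t'}'\times K_t$. Both
$K_p$ and $K_p'$ have codimension at most $\rho\binom{d+p-1}{p-1}$. If $r_0$ is
the rank of $L(f)$ on $K_p'\times K_p$, it follows that
\begin{equation}\label{eq:r0}
\rank L(f)\le r_0+2\rho\binom{d+p-1}{p-1}=r_0+\rho\cdot O(d^{p-1}).
\end{equation}

\emph{Case 1: $m=2p$.} By Lemma~\ref{lem:HN},
$r_0=r_{p,p}\le\rho\,g_p(d/2)$. By Remark~\ref{rem:asy},
$g_p(d/2)=R_T(d,m)+O(d^{p-1})$. The claim follows from \eqref{eq:r0}.

\emph{Case 2: $m=2p+1$.} The subspace $K_{p+1}$ has codimension $\dim\cU_p$ in
$K_p$, so $r_0\le\dim\cU_p+r_{p,p+1}$. In the same way,
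$r_0\le\dim\cU_p'+r_{p+1,p}$. We average these two bounds and apply
Lemma~\ref{lem:HN}. This gives $r_0\le\rho\max_{0\le\kappa\le d}\psi(\kappa)$,
where
\begin{align*}
2\psi(\kappa)={}&g_p(\kappa)+g_p(d-\kappa)
+\min\{g_{p+1}(\kappa),g_p(d-\kappa)\}\\
&+\min\{g_p(\kappa),g_{p+1}(d-\kappa)\}.
\end{align*}
Since $\psi(\kappa)=\psi(d-\kappa)$, we may assume $\kappa\le d/2$. Let
$\kappa^*\in(0,d)$ solve $g_{p+1}(\kappa^*)=g_p(d-\kappa^*)$. Then
$\kappa^*=O(d^{p/(p+1)})$. On $[0,\kappa^*]$, the function $\psi$ is bounded by
the convex function
\[
g_p(\kappa)+\tfrac12g_p(d-\kappa)+\tfrac12g_{p+1}(\kappa),
\]
whose maximum is at an endpoint. On $[\kappa^*,d/2]$ it is bounded by
$g_p(\kappa)+g_p(d-\kappa)$, which is nonincreasing there. Hence
\[
\max\psi\le\max\big\{\tfrac12g_p(d),\ g_p(\kappa^*)+g_p(d-\kappa^*)\big\}
=g_p(d-\kappa^*)+O(d^{p^2/(p+1)}).
\]
Finally, take $a=p+1$ and $k=\lceil\kappa^*\rceil+p$ in \eqref{eq:RT}. Then
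\[
\binom k{p+1}\ge g_{p+1}(\kappa^*)=g_p(d-\kappa^*),\qquad
\binom{d-1-k}p\ge g_p(d-\kappa^*)-O(d^{p-1}).
\]
So $g_p(d-\kappa^*)\le R_T(d,m)+O(d^{p-1})$. By \eqref{eq:r0},
$\Pot(L)\le R_T(d,m)+O(d^{p^2/(p+1)})$. Since $R_T(d,m)$ has order $d^p$, this
is the stated bound.
\end{proof}

\begin{remark}
If all variances are known to be zero, the middle catalecticant of $M_{2p}$
detects $\binom{d+p-1}p\sim d^p/p!$ components. Theorem~\ref{thm:barrier} shows
that unknown diagonal variances cost every linear flattening a factor $2^p$
against this value. For odd orders, the value $d^p/p!$ is still attained, but
Koszul--Young flattenings cannot increase its leading constant.
\end{remark}

\section{Conclusion}

Generic incomplete symmetric tensors can be decomposed by linear algebra up to
rank $R_T(d,m)$, which saves one order and one dimension over \cite{GNY24}. The
same algorithm learns diagonal Gaussian mixtures with up to $R_G(d,m)$
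components, with polynomial sample complexity for smoothed parameters. For each
fixed order, these bounds agree asymptotically with the limit of all linear
flattenings. We do not know whether a polynomial time algorithm of another kind
can pass this limit for generic parameters when $m\ge4$.

\end{document}
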